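\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tbX}{\widetilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\mlr}{\mathrm{mlr}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Asymptotic Optimality of Masked Likelihood Ratio Statistics\\ via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knockoff filter controls the false discovery rate with any feature statistic, so the statistic may be chosen for power alone. The main theorem of Spector and Fithian states that, under a sparsity condition and a local dependence condition, masked likelihood ratio (MLR) statistics make asymptotically at least as many expected discoveries as any competitor. In this paper, we give an elementary proof of that theorem in about one page. We follow a single quantity, the competitor's lead over MLR in the running count of positive signs. If the lead is small where the competitor stops, then MLR can stop there too, at a slightly higher nominal level. If the lead is large, then it has passed through every smaller positive value, and a variance calculation shows that such paths contribute little. The proof uses no exponential or maximal inequality and no limiting version of the filter. It also yields a finite-sample bound, weakens both assumptions, and avoids a step of the original argument that does not follow from them.
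\end{abstract}

\section{Introduction}\label{sec::intro}

Suppose an analyst observes features $\bX \in \R^{n \times p}$ and a response $\bY \in \R^n$, and wants to report the features that matter while keeping the false discovery rate (FDR) below $q$. The knockoff filter \citep{bc2015, candes2018} does this by letting each feature $\bX_j$ compete against an artificial copy $\tbX_j$. A \textit{feature statistic} decides who wins each competition and in which order the results are read. Its choice has no bearing on FDR control, but it can change the number of discoveries greatly.

\citet{sf2022} proposed the \textit{masked likelihood ratio} (MLR) statistic, and their main theorem (Theorem 3.2 in that paper) states that it is asymptotically the best choice under a given Bayesian model. In this work, we give a short and self-contained proof of this theorem.

\subsection{Review of knockoffs and MLR statistics}\label{subsec::review}

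This section collects the definitions we need, for both model-X (MX) and fixed-X (FX) knockoffs. The way $\tbX$ is constructed plays no role.

\textit{1. Masked data.} Let $(a_j, \tilde a_j)$ denote $(\bX_j, \tbX_j)$ in the MX case and $(\bX_j^T \bY, \tbX_j^T \bY)$ in the FX case. Let $U$ be independent noise, available to randomized statistics. The \textit{masked data} record each pair without its order:
\begin{equation}\label{eq::masked}
D = \begin{cases}
(\bY, \{a_j, \tilde a_j\}_{j=1}^p, U) & \text{(MX)}, \\
(\bX, \tbX, \{a_j, \tilde a_j\}_{j=1}^p, U) & \text{(FX)}.
\end{cases}
\end{equation}

\textit{2. Feature statistics.} A feature statistic $W = (W_1, \dots, W_p)$ is obtained by applying a measurable function $w$ to the list in Eq.~\eqref{eq::masked} with the \textit{ordered} pairs $(a_j, \tilde a_j)$ in place of the unordered ones. It must have the \textit{flip-sign property}: exchanging $a_j$ and $\tilde a_j$ negates $W_j$ and changes no other coordinate.\footnote{In the FX case, this follows from the sufficiency and antisymmetry properties of \citet{bc2015}, because swapping a feature with its knockoff preserves the Gram matrix of $[\bX, \tbX]$.}

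\textit{3. Discoveries.} Sort the features by decreasing $|W_j|$, breaking ties by any rule that depends only on $D$. Let $A_k$ be the number of positive statistics among the first $k$. At level $q \in (0,1)$, the filter finds the largest $k$ with $(1+q) A_k \ge k+1$ and reports those $A_k$ features.\footnote{This is the form of the filter given in Section 2.1 of \citet{sf2022} and analyzed in their proof. It agrees with the usual threshold rule when the $|W_j|$ are distinct and nonzero. Otherwise the threshold rule examines only some values of $k$, so upper bounds on $N_q(W)$ apply to it as well.} Since $A_k$ is nondecreasing in $k$, the number of discoveries is
\begin{equation}\label{eq::count}
N_q(W) = \max\{A_k : k \in [p], \ (1+q) A_k \ge k+1\}, \qquad \max \emptyset = 0.
\end{equation}
Note that $N_q(W)$ is nondecreasing in $q$.

\textit{4. MLR statistics.} Fix a Bayesian model $P^\pi$, that is, a family of laws for the data mixed over a prior $\pi$. Let $P_j^\pi(\cdot \mid D)$ be the conditional mass function of $a_j$ given $D$. The MLR statistic, which we write as $M$ (or as $\mlr$ when viewed as a function), is
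\begin{equation}\label{eq::mlr}
M_j = \log \frac{P_j^\pi(a_j \mid D)}{P_j^\pi(\tilde a_j \mid D)} \in [-\infty, \infty].
\end{equation}
As in \citet{sf2022}, a zero is replaced by $\pm \epsilon$ with a uniformly random sign, where $\epsilon = \epsilon(D) > 0$ is below all nonzero magnitudes. To preserve the flip-sign property, the sign comes from a random guess: a fair coin in $U$ picks an element of $\{a_j, \tilde a_j\}$, and $M_j = +\epsilon$ if it picks $a_j$. In the degenerate case $a_j = \tilde a_j$ there is nothing to guess, and the sign is a fresh fair coin, independent of $U$ and the data.

\subsection{Theoretical problem statement}\label{subsec::problem}

Consider a sequence of problems indexed by $n$, with $p_n$ features, Bayesian models $P_n^\pi$, masked data $D^{(n)}$ and MLR statistics $\mlr_n$. Let $s_n$ be the expected number of non-null features under $P_n^\pi$. The power of a feature statistic $w_n$, with value $W^{(n)}$, is measured by
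\begin{equation*}
\Gamma_q(w_n) = \frac{\E_{P_n^\pi}[N_q(W^{(n)})]}{s_n}.
\end{equation*}
The growth of $p_n$ and the form of $P_n^\pi$ are restricted only by the following two conditions.

\begin{assumption}[Sparsity]\label{assump::sparsity}
As $n \to \infty$, $\log(p_n)^5 = o(s_n)$.
\end{assumption}

\begin{assumption}[Local dependence]\label{assump::local}
There are constants $C \ge 0$ and $\rho \in (0,1)$ such that for all $n$ and all $i, j \in [p_n]$, almost surely,
\begin{equation*}
\big|\cov_{P_n^\pi}\big(\I(M_i > 0), \I(M_j > 0) \mid D^{(n)}\big)\big| \le C \rho^{|i-j|}.
\end{equation*}
\end{assumption}

Our goal is to prove the following result.

\begin{theorem}[\citealp{sf2022}]\label{thm::sf}
Suppose Assumptions \ref{assump::sparsity}--\ref{assump::local} hold, and let $w_n$ be any sequence of feature statistics. Then for all but countably many $q \in (0,1)$,
\begin{equation*}
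\lim_{n \to \infty} \Gamma_q(\mlr_n) \ge \lim_{n \to \infty} \Gamma_q(w_n)
\end{equation*}
whenever both limits exist.
\end{theorem}

\subsection{Contribution and overview of results}\label{subsec::contribution}

We deduce Theorem \ref{thm::sf} from one finite-sample inequality (Theorem \ref{thm::finite}). For any feature statistic $W$ and any levels $0 < q < r < 1$,
\begin{equation*}
\E[N_q(W)] \le \frac{1+r}{1+q}\, \E[N_r(M)] + \frac{384\, \Lambda\, (1 + \log p)}{(r-q)^3},
\end{equation*}
where $\Lambda$ is the expected largest eigenvalue of the covariance matrix in Assumption \ref{assump::local}. Dividing by $s_n$, letting $n \to \infty$ and then letting $r \downarrow q$ gives the theorem. This route has three advantages.

\textbf{1. A shorter proof.} The inequality combines a deterministic counting argument with the formula for the variance of a linear combination. We use no lemma from \citet{sf2022} or from any other paper.

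\textbf{2. A stronger statement.} The two assumptions are used only through their consequence $\Lambda_n \log p_n = o(s_n)$. Moreover, one countable set of exceptional levels serves for all competitors (Theorem \ref{thm::asymptotic}).

\textbf{3. A repaired step.} The original proof derives a stretched-exponential tail bound from Assumption \ref{assump::local}. Pairwise covariances do not imply such a bound (see Appendix \ref{appendix::comparison}). Our proof shows that the theorem is nevertheless true under its stated assumptions.

\subsection{Related literature}\label{subsec::literature}

The only earlier proof of Theorem \ref{thm::sf} that we know of is in Appendices B.4 and C of \citet{sf2022}. It introduces a ``soft'' filter, in which the signs are replaced by their conditional means, and shows that MLR is optimal for that filter. It then shows, for each of the two statistics, that the soft and actual filters are close in $L^1$. This takes a two-sided perturbation analysis of the filter, a concentration inequality of \citet{dn2007} adapted to permuted sequences, and a separate proof that the expected number of discoveries is $O(s_n)$. We need neither the soft filter nor any of these three steps. We do retain three ideas from that paper: the view of a feature statistic as a list of guesses based on $D$, the fact that MLR maximizes every conditional mean $\E[A_k \mid D]$, and the use of monotonicity in $q$ to discard countably many levels.

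Several works prove related optimality results. \citet{lf2021} show by an exchange argument that an oracle ordering is exactly optimal for FX knockoffs, where the signs are conditionally independent, and \citet{kr2020} identify the most powerful sign for a single feature. Closer to our argument, \citet[Proposition 2.2]{guo2026} study an analogue of MLR for data splitting. Like us, they compare the optimal statistic at a slightly raised level with a competitor at level $q$, by way of the competitor's stopping index. Their result concerns true discoveries, assumes a constant fraction of non-nulls and exponentially decaying maximal correlations, and relies on a tail bound of the same form as that of \citet{sf2022}.

Lastly, the principle behind our counting argument is classical. Averages of bounded terms change slowly, so a weighted sum of their second moments controls the whole sequence. This is how \citet{del1963} and \citet{lyons1988} obtain strong laws from second moments. To our knowledge, the pathwise comparison of two knockoff filters in Lemma \ref{lem::path} and the resulting finite-sample bound are new.

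\subsection{Notation and outline}

\textbf{Notation}: We write $[p] = \{1, \dots, p\}$ and $x_+ = \max(x, 0)$, and $\lambda_{\max}$ denotes the largest eigenvalue. Probabilities and expectations refer to $P^\pi$, and we omit the index $n$ when it is fixed. Throughout, $A_k$ and $B_k$ count the positive entries among the first $k$ entries of $W$ and $M$, respectively, each sorted by its own magnitudes. We call
\begin{equation*}
Z_k = A_k - B_k, \qquad Z_0 = 0,
\end{equation*}
the \textit{lead} of $W$ over $M$.

\textbf{Outline}: Section \ref{sec::intuition} explains the idea informally. Section \ref{sec::results} states the results, and Section \ref{sec::discussion} notes what they leave open. Appendix \ref{appendix::proofs} contains the complete proof, and Appendix \ref{appendix::comparison} discusses the tail bound used in the original one.

\section{Intuition: why are second moments enough?}\label{sec::intuition}

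Given $D$, the lead $Z_k$ has nonpositive mean and variance $O(k)$. For $W$ to do much better than $M$, its lead must be of order $k$ at the index $k$ where it stops. At a fixed $k$, Chebyshev's inequality bounds the probability of such a lead by $O(1/k)$, and up to $k$ discoveries are at stake. Adding these contributions over all possible stopping indices gives an error of $O(p)$, which is useless.

However, this calculation overcounts. The lead moves by at most one per step, so a lead of order $k$ at one index forces a lead of order $k$ at a constant fraction of the preceding indices. Each bad path has therefore been charged about $k$ times. Removing this factor leaves an error of order $\sum_{k \le p} 1/k \approx \log p$, which is negligible next to $s_n$. Lemma \ref{lem::path} makes this precise.

\section{Comparing MLR statistics with a competitor}\label{sec::results}

Section \ref{subsec::moments} bounds the lead at a fixed index. Section \ref{subsec::path} relates the lead to the number of discoveries, and Section \ref{subsec::optimal} combines the two.

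\subsection{The lead has small second moments}\label{subsec::moments}

Define
\begin{equation*}
R_j = \I(M_j > 0), \qquad \delta_j = \E[R_j \mid D], \qquad \Lambda = \E\big[\lambda_{\max}(\cov(R \mid D))\big].
\end{equation*}
We first record that, given $D$, a competitor can only reorder, reverse or discard the guesses made by MLR. These facts are due to \citet[Sections 3.1--3.2]{sf2022}; we include a proof to keep the argument self-contained.

\begin{lemma}\label{lem::guess}
Let $W$ be any feature statistic.
\begin{enumerate}[label=(\roman*), noitemsep, topsep=0pt]
\item Each $\delta_j \ge 1/2$. The magnitudes $|M_j|$ are functions of $D$ and have the same order as the $\delta_j$.
\item The magnitudes $|W_j|$ are functions of $D$. Each indicator $\I(W_j > 0)$ equals $R_j$, $1 - R_j$ or $0$, and $D$ determines which.
\end{enumerate}
\end{lemma}

The next lemma is the only probabilistic estimate in the proof.

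\begin{lemma}\label{lem::moment}
For any feature statistic $W$ and any $k \in [p]$, we have $\E[(Z_k)_+^2] \le 4 \Lambda k$.
\end{lemma}

\subsection{A deterministic comparison of two filters}\label{subsec::path}

The following inequality holds for every realization of the data. Indeed, it holds when $A_k$ and $B_k$ are the partial sums of any two sequences of zeros and ones.

\begin{lemma}\label{lem::path}
For $0 < q < r < 1$,
\begin{equation}\label{eq::path}
N_q(W) \le \frac{1+r}{1+q}\, N_r(M) + \frac{96}{(r-q)^3} \sum_{k=1}^p \frac{(Z_k)_+^2}{k^2}.
\end{equation}
\end{lemma}

The sum in Eq.~\eqref{eq::path} does not involve the random index at which either filter stops. Thus, its expectation can be bounded one term at a time.

\subsection{Finite-sample and asymptotic optimality}\label{subsec::optimal}

Lemmas \ref{lem::moment} and \ref{lem::path} give a bound that needs no assumption on sparsity or dependence.

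\begin{theorem}\label{thm::finite}
For any Bayesian model, any feature statistic $W$ and any $0 < q < r < 1$,
\begin{equation}\label{eq::finite}
\E[N_q(W)] \le \frac{1+r}{1+q}\, \E[N_r(M)] + \frac{384\, \Lambda\, (1 + \log p)}{(r-q)^3}.
\end{equation}
\end{theorem}

We now return to the sequence of problems from Section \ref{subsec::problem}, writing $\Lambda_n$ for the value of $\Lambda$ under $P_n^\pi$.

\begin{theorem}\label{thm::asymptotic}
Suppose $\Lambda_n \log p_n = o(s_n)$. Then there is a countable set $\mathcal{Q} \subset (0,1)$ such that for every $q \in (0,1) \setminus \mathcal{Q}$ and every sequence of feature statistics $w_n$,
\begin{equation*}
\limsup_{n \to \infty} \Gamma_q(\mlr_n) \ge \limsup_{n \to \infty} \Gamma_q(w_n).
\end{equation*}
Assumptions \ref{assump::sparsity}--\ref{assump::local} imply the hypothesis, so Theorem \ref{thm::sf} is a special case.
\end{theorem}

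For example, it is enough that $\log p_n = o(s_n)$ and that the absolute row sums of $\cov(R \mid D^{(n)})$ are uniformly bounded. Unlike Assumption \ref{assump::local}, this condition does not depend on how the features are numbered.

\section{Discussion}\label{sec::discussion}

This paper derives the asymptotic optimality of MLR statistics from the first two conditional moments of their signs. Two matters lie outside its scope.

\begin{itemize}[topsep=0pt, itemsep=0.5pt, leftmargin=*]
\item We have not optimized the constant or the power of $r - q$ in Theorem \ref{thm::finite}. Both would need to improve for the bound to be numerically useful at moderate $p$.
\item \citet{sf2022} also study adjusted MLR statistics, which target the number of \textit{true} discoveries. The ordering of those statistics changes with $q$, and we do not treat that extension.
\end{itemize}

\appendix

\section{Main proofs}\label{appendix::proofs}

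\subsection{Proof of Lemmas \ref{lem::guess} and \ref{lem::moment}}

\begin{proof}[Proof of Lemma \ref{lem::guess}]
Let $\hat a_j$ be the element of $\{a_j, \tilde a_j\}$ with the larger mass under $P_j^\pi(\cdot \mid D)$, chosen by the coin in $U$ if there is a tie. This guess is a function of $D$.

(i) If $a_j \ne \tilde a_j$, then $R_j = \I(\hat a_j = a_j)$. Hence $\delta_j = P_j^\pi(\hat a_j \mid D) \ge 1/2$, and the logarithm in Eq.~\eqref{eq::mlr} has absolute value $\log(\delta_j / (1 - \delta_j))$. The last formula also holds if $a_j = \tilde a_j$, since then $\delta_j = 1/2$. It is increasing in $\delta_j$, and replacing zeros by $\epsilon$ preserves the order.

(ii) Let $V$ be the value of $w$ when every pair is listed with $\hat a_j$ first. Then $V$ is a function of $D$, and the flip-sign property gives $W_j = (2 R_j - 1) V_j$. (If $a_j = \tilde a_j$, it forces both sides to vanish.) Thus $|W_j| = |V_j|$, and the three cases are $V_j > 0$, $V_j < 0$ and $V_j = 0$.
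\end{proof}

\begin{proof}[Proof of Lemma \ref{lem::moment}]
Condition on $D$. By Lemma \ref{lem::guess}, both orderings are now fixed, $\P(W_j > 0 \mid D) \le \delta_j$ for each $j$, and $\E[B_k \mid D]$ is the sum of the $k$ largest $\delta_j$. Hence $\E[Z_k \mid D] \le 0$, and so $(Z_k)_+ \le |Z_k - \E[Z_k \mid D]|$.

The same lemma lets us write $A_k = c + u^T R$ and $B_k = v^T R$, where $c, u, v$ are functions of $D$ and the vectors $u, v \in \{-1, 0, 1\}^p$ each have at most $k$ nonzero entries. Since $\|u - v\|_2^2 \le 4k$,
\begin{equation*}
\E[(Z_k)_+^2 \mid D] \le \var(Z_k \mid D) = (u-v)^T \cov(R \mid D)\, (u-v) \le 4k\, \lambda_{\max}(\cov(R \mid D)).
\end{equation*}
Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem::path}}

\begin{proof}
Write $N = N_q(W)$, and assume $N > 0$, since otherwise there is nothing to prove. By Eq.~\eqref{eq::count}, there is an index $T \in [p]$ with
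\begin{equation*}
A_T = N \qquad \text{and} \qquad T + 1 \le (1+q) N \le 2N.
\end{equation*}
Define $\eta$ by $1 - \eta = (1+q)/(1+r)$, so that $\eta = (r-q)/(1+r) \ge (r-q)/2$.

\underline{Case 1: $Z_T \le \eta N$.} Then $B_T \ge (1 - \eta) N$, so $(1+r) B_T \ge (1+q) N \ge T + 1$. Applying Eq.~\eqref{eq::count} to $M$ at level $r$ gives $N_r(M) \ge B_T \ge (1-\eta) N$. Thus $N$ is at most the first term on the right of Eq.~\eqref{eq::path}.

\underline{Case 2: $Z_T > \eta N$.} The integers $Z_0, Z_1, \dots, Z_T$ start at zero and change by at most one per step, so they include each of the values $1, 2, \dots, Z_T$. Therefore
\begin{equation*}
\sum_{k=1}^p \frac{(Z_k)_+^2}{k^2}
\ge \frac{1^2 + 2^2 + \dots + Z_T^2}{T^2}
\ge \frac{Z_T^3}{3 T^2}
\ge \frac{(\eta N)^3}{3 (2N)^2}
\ge \frac{(r-q)^3}{96}\, N.
\end{equation*}
Thus $N$ is at most the second term. Both terms are nonnegative, so Eq.~\eqref{eq::path} holds in either case.
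\end{proof}

\subsection{Proof of Theorems \ref{thm::finite}, \ref{thm::asymptotic} and \ref{thm::sf}}

\begin{proof}[Proof of Theorem \ref{thm::finite}]
Take expectations in Eq.~\eqref{eq::path}. By Lemma \ref{lem::moment}, the sum has expectation at most $4 \Lambda \sum_{k=1}^p 1/k \le 4 \Lambda (1 + \log p)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm::asymptotic} and \ref{thm::sf}]
Let $L(r) = \limsup_n \Gamma_r(\mlr_n)$. This is a nondecreasing function from $(0,1)$ to $[0, \infty]$, so the set $\mathcal{Q}$ of its discontinuities is countable.

Fix $q < r$ and divide Eq.~\eqref{eq::finite} by $s_n$. Indices with $p_n = 1$ can be ignored, since the filter then makes no discoveries. For the others, $1 + \log p_n \le 3 \log p_n$, so the error term tends to zero. Hence
\begin{equation*}
\limsup_{n \to \infty} \Gamma_q(w_n) \le \frac{1+r}{1+q}\, L(r).
\end{equation*}
If $q \notin \mathcal{Q}$, the right side tends to $L(q)$ as $r \downarrow q$, which is the desired inequality.

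Finally, the largest eigenvalue of a symmetric matrix is at most its largest absolute row sum. Assumption \ref{assump::local} therefore gives $\Lambda_n \le C (1+\rho)/(1-\rho)$, while Assumption \ref{assump::sparsity} gives $\log p_n = o(s_n)$. Thus $\Lambda_n \log p_n = o(s_n)$, and Theorem \ref{thm::sf} follows.
\end{proof}

\section{Additional comparison to the original proof}\label{appendix::comparison}

This section is not used above. It explains why the original argument needs more than Assumption \ref{assump::local}.

Appendix C.1 of \citet{sf2022} considers centered variables $\xi_1, \dots, \xi_k \in [-1,1]$ with $|\cov(\xi_i, \xi_j)| \le C \rho^{|i-j|}$. It asserts that their average satisfies
\begin{equation}\label{eq::tail}
\P(\bar \xi_k \ge t) \le \exp(-C' t^2 k^{1/4}),
\end{equation}
where $C' > 0$ depends only on $C$ and $\rho$. This bound is then applied to the centered signs given $D$, to show that a uniform law of large numbers fails with probability only $o(1/p_n)$.

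The standard construction of pairwise independent signs is a counterexample to Eq.~\eqref{eq::tail}. Take $m$ independent uniform signs, let $k = 2^m - 1$, and let $\xi_1, \dots, \xi_k$ be their products over the nonempty subsets of $[m]$. These variables are centered and uncorrelated, so the covariance condition holds with $C = 1$ and $\rho = 1/2$. They all equal $1$ with probability $2^{-m}$. Hence $\P(\bar \xi_k \ge 1/2) \ge 1/(k+1)$, which contradicts Eq.~\eqref{eq::tail} for large $k$.

There is no conflict with \citet{dn2007}, whose inequality assumes bounds on covariances between \textit{products} of the variables. The example shows that pairwise covariances alone cannot improve on the Chebyshev rate $1/k$, and Lemma \ref{lem::path} shows that no improvement is needed.

\end{document}
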